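# When should scheduled maintenance opportunities be equally spaced?

Claude

*Autonomous unpublished manuscript*

## Abstract

Drent, Kapodistria and Resing study an asset with two operational states and exponential sojourn times. It can be maintained at scheduled opportunities $\tau,2\tau,\ldots$ and at exogenous Poisson opportunities, and each preventive action fails with probability $q$. We ask whether equal spacing is the best calendar that can be fixed in advance, and show that it need not be.

For one asset and a given visit frequency, the least long-run cost is the convex envelope of the cost of equal spacing, viewed as a function of the frequency. An explicit condition decides whether equal spacing is optimal for every $\tau$. Other calendars save at most the fraction $q^2/(1+q)^2$ of its cost, and this bound is sharp.

When visits carry a price and $\tau$ is optimized, equal spacing is optimal for identical assets, but can fail for two different assets sharing a calendar. Over all finite networks, the supremum of the relative saving is then exactly $\tfrac12e^{-3/2}\approx11.16\%$. We approach it with many assets, small success probabilities and nested clusters of visits.

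## 1 Introduction

The service calendar of a wind park is agreed long before the condition of the turbines is known. At each visit, the owner decides which turbines to maintain. Between visits, unplanned events offer further occasions for maintenance, often at a higher cost. Drent, Kapodistria and Resing (2019) determine how to use both kinds of opportunities when maintenance is imperfect and the visits are equally spaced.

Equal spacing looks natural, since it avoids long periods in which a defect goes unattended. However, under imperfect maintenance, visits can reinforce each other. A second visit shortly after the first offers a second cheap attempt. This makes it worthwhile to pass up expensive unscheduled opportunities for longer. An owner may therefore ask:

1. Given the number of visits per year, should they be equally spaced? If not, how should they be placed?
2. How much can equal spacing lose?
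3. Does a loss remain if the number of visits is optimized too?

**Main contributions.** We answer these questions in the model of Drent et al., for calendars fixed in advance. (1) For one asset, we construct an optimal calendar for every frequency, and characterize the parameters for which equal spacing is always optimal (Theorems 1 and 2). Failure requires imperfect maintenance, together with unscheduled opportunities that are frequent and more expensive than scheduled ones. (2) We find the worst-case loss for each success probability (Theorem 3). (3) For heterogeneous networks with priced visits, we show that a loss remains, and find its supremum over all finite networks (Theorem 4).

**Outline of this paper.** Section 2 reviews related work and Section 3 describes the model. Section 4 treats a given frequency and Section 5 treats priced visits. Section 6 applies the method to the deferral of planned maintenance. Section 7 gives examples and Section 8 concludes. The longer proofs are in the appendices.

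## 2 Literature review

The model combines the delay time concept of Christer and Waller (1984) with the $(p,q)$-rule of Nakagawa (1979). Kálosi, Kapodistria and Resing (2016) solve it for perfect maintenance, and Drent et al. (2019) for imperfect maintenance. Both obtain a differential equation for the difference of two value functions. Proposition 1 extends their equation to arbitrary calendars. These papers assume equally spaced visits, as do Arts and Basten (2018) and Cavalcante, Lopes and Scarf (2021).

In neighboring fields, regular schedules are known to be optimal. Hajek (1985) and Altman, Gaujal and Hordijk (2000) prove this for multimodular costs. Antunes and Hespanha (2023) prove it for sampled linear control. The closest result that we know is due to Feng and Yang (2018). They show that uniform updating minimizes the age of information when updates may be lost and there is no feedback. Their cost corresponds to the limiting asset of Appendix D with its cap removed.

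In contrast, our owner has a second source of repairs and adapts its use to the calendar. This can destroy convexity. Time sharing is the standard way to attain a convex envelope. The substance of Theorem 1 is that no calendar does better, even though failed repairs couple all intervals.

## 3 Model description

An asset is perfect (state 2) or satisfactory (state 1), and its state is observed. It moves from 2 to 1 at rate $\mu_2>0$. In state 1 it fails at rate $\mu_1>0$, and is then instantly returned to state 2 at cost $c_{\rm cm}>0$.

Preventive maintenance (PM) can be attempted once at each scheduled opportunity (SO, or visit), at cost $c^{\rm so}_{\rm pm}>0$. It can also be attempted once at each unscheduled opportunity (USO), at cost $c^{\rm uso}_{\rm pm}>0$. The USOs form an exogenous Poisson process of rate $\lambda\ge0$. PM restores state 2 with probability $p\in(0,1]$, and has no effect with probability $q=1-p$.

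The visits follow a *calendar*, that is, a deterministic set $\mathcal C=\{t_1<t_2<\cdots\}\subset(0,\infty)$. We require that the number $n(H)$ of visits up to time $H$ satisfies $n(H)/H\to\nu<\infty$, and call $\nu$ the *frequency*. Let
$$J(\mathcal C)=\inf\ \limsup_{H\to\infty}\frac1H\,\mathbb E[\text{cost in }[0,H]],$$
where the infimum is over nonanticipating policies that know the calendar. Write $g(\tau)=J(\{\tau,2\tau,\ldots\})$ and $g(\infty)=J(\emptyset)$.

A *network* is a finite collection of such assets, each with its own parameters. They share one calendar and their costs add.

We use the notation
$$\mu=\mu_1+\mu_2,\qquad b=\frac{c^{\rm so}_{\rm pm}}p,\qquad a=\frac{c^{\rm uso}_{\rm pm}-c^{\rm so}_{\rm pm}}p,\qquad \kappa=\mu_1c_{\rm cm}-\mu b,$$
$$f(u)=\kappa-\mu u-\lambda p\,(u-a)^+ .$$
The function $f$ is concave with slope at most $-\mu$. We denote its unique zero by $\bar x$.

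## 4 Optimal calendar

### 4.1 Average cost criterion

We first determine the optimal policy for an arbitrary calendar.

**Proposition 1.** *Suppose that $\bar x>0$. For every calendar there is a unique right-continuous function $y:[0,\infty)\to[0,\bar x]$ with*
$$y'=-f(y)\ \text{ between visits},\qquad y(t_n-)=q\,y(t_n).\tag{1}$$
*It is optimal to do nothing in state 2. In state 1 it is optimal to perform PM at every SO, and at those USOs at which $y(t)>a$. Moreover,*
$$J(\mathcal C)=\limsup_{H\to\infty}\frac{\mu_2}{H}\int_0^H(b+y(t))\,dt.\tag{2}$$
*If two calendars agree on $(t,t+L]$, their functions $y$ differ at $t$ by at most $\bar xe^{-\mu L}$.*

*If instead $\bar x\le0$, every calendar has cost $\mu_2(b+\bar x)$.*

*Proof.* See Appendix A. ∎

An asset with $\bar x\le0$ satisfies all bounds below trivially, so the proofs assume $\bar x>0$. We call $x_n=y(t_n)$ the *level* of visit $n$.

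### 4.2 Long-run rate of cost under equal spacing

On $[0,\bar x)$ define
$$w=\frac1f,\qquad W(x)=\int_0^xw(u)\,du,\qquad T(x)=\int_{qx}^xw(u)\,du,\qquad C(x)=\int_{qx}^xu\,w(u)\,du .$$
The function $w$ is increasing and $W(\bar x-)=\infty$. Hence $T'(x)=w(x)-qw(qx)>0$, and $T$ maps $(0,\bar x)$ onto $(0,\infty)$. By (1) and (2), the visits of the calendar with spacing $\tau=T(x)$ all have level $x$, and
$$g(\tau)=\mu_2\Big(b+\frac{C(x)}{T(x)}\Big),\qquad g(\infty)=\mu_2(b+\bar x).\tag{3}$$

**Proposition 2.** *For $\bar x>0$, the function $g$ is increasing and concave, with limits $\mu_2b$ at $0$ and $g(\infty)$ at $\infty$.*

*Proof.* Since $u|f'(u)|/f(u)$ is nondecreasing, logarithmic differentiation shows that $\rho(x)=f(x)/f(qx)$ is nonincreasing. The function $A(\tau)=W(qT^{-1}(\tau))$ has derivative $q\rho/(1-q\rho)$, so it is nondecreasing and concave. At time $r\in(0,\tau]$ before the next visit, $y$ equals
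$$Y(r)=W^{-1}(A(\tau)+r).\tag{4}$$
Therefore
$$g(\tau)=\mu_2b+\mu_2\int_0^1W^{-1}(A(\tau)+\theta\tau)\,d\theta .$$
The claims follow because $A(0+)=0$, and $W^{-1}$ is concave and increases from $0$ to $\bar x$. ∎

### 4.3 Calendars with a given frequency

Let $G(\nu)=g(1/\nu)$ for $\nu\ge0$. Let $\check G$ be its convex envelope, that is, the supremum of its affine minorants on $[0,\infty)$.

**Theorem 1.** *For a single asset, the minimum of $J$ over calendars of frequency $\nu$ is $\check G(\nu)$. It is attained by equal spacing, or by alternating increasingly long seasons of two fixed spacings. One of the two spacings may be infinite.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *For a single asset, equal spacing is optimal at every frequency if and only if the following condition fails:*
$$0<\mu a<\kappa\quad\text{and}\quad \lambda qz(1-qz)>\mu(1+q-2qz),\qquad\text{where } z=\frac{\mu a}{\kappa}.\tag{5}$$
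*If (5) holds, the spacings $\tau$ that are beaten by another calendar of frequency $1/\tau$ form one open interval. This interval may be unbounded, and it contains*
$$\tau_a=T(a)=\frac1\mu\ln\frac{1-qz}{1-z}.$$

*Proof.* See Appendix C. ∎

By Proposition 1, $\tau_a$ is the spacing beyond which USOs start to be used. Note also that
$$1+q-2qz=z(1-qz)+(1-z)+q(1-z)^2 .$$
Thus, for given rates and $p$, costs satisfying (5) exist exactly when $\lambda q>\mu_1+\mu_2$.

**Theorem 3.** *For a single asset and every calendar $\mathcal C$ of frequency $1/\tau>0$,*
$$g(\tau)-J(\mathcal C)\le\frac{q^2}{(1+q)^2}\,g(\tau),\qquad g(\infty)-g(\tau)\ge(1-q^2)\big(g(\infty)-J(\mathcal C)\big).$$
*For each $p\in(0,1]$, both constants are best possible.*

*Proof.* See Appendix E. ∎

Summing over assets shows that rearranging the visits saves less than a quarter of the cost of any network. The second inequality concerns the benefit of having visits at all. When $p$ is small, equal spacing can forfeit nearly all of that benefit.

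## 5 Networks with priced visits

Suppose now that each visit to a network costs $K>0$, and that the frequency is free. With $i$ indexing the assets, put $\Gamma=\sum_ig_i$ and
$$P_{\rm eq}=\inf_{0<\tau\le\infty}\Big(\frac K\tau+\Gamma(\tau)\Big),\qquad P_{\rm opt}=\inf_{\mathcal C}\Big(K\nu+\sum_iJ_i(\mathcal C)\Big).$$

**Theorem 4.**

*(i) If the assets are identical, or if none satisfies (5), then $P_{\rm opt}=P_{\rm eq}$.*

*(ii) For every $p\in(0,1)$ there are two assets with success probability $p$, and a price $K$, for which visiting in pairs costs strictly less than $P_{\rm eq}$.*

*(iii) For every network and every price,*
$$P_{\rm opt}\ge\big(1-\tfrac12e^{-3/2}\big)P_{\rm eq}.$$
*The constant is best possible when the number of assets and their individual success probabilities are unrestricted.*

*Proof.* For $m$ identical assets, $P_{\rm eq}-K\nu$ is an affine minorant of $mG(\nu)$, so Theorem 1 gives (i). If no asset satisfies (5), apply Theorem 2 to each asset.

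For (iii), fix an asset and consider
$$M(\nu)=\frac\nu2\int_0^{2/\nu}g(t)\,dt .$$
Since $g$ is nondecreasing, its primitive is convex, and hence so is the perspective function $M$. Since $g$ is concave, Jensen's inequality gives $M\le G$. By Theorem 1, $J(\mathcal C)\ge M(\nu)$ for every calendar of frequency $\nu>0$.

Write $P=P_{\rm eq}$ and $\tau_0=2K/P$. By definition, $\Gamma(t)\ge P-K/t$ for all $t$, and in particular $\Gamma(\tau_0)\ge P/2$. As $\Gamma$ is concave and nonnegative, $\Gamma(t)\ge Pt/(2\tau_0)$ for $t\le\tau_0$.

A calendar with $\nu=0$ costs at least $\Gamma(\infty)\ge P$, and one with $K\nu\ge P$ also costs at least $P$. Otherwise put $r=P/(K\nu)>1$, so that $2/\nu=r\tau_0$. The total cost is then at least
$$\frac Pr+\frac1{r\tau_0}\Big(\frac{P\tau_0}4+P\tau_0(r-1)-\frac{P\tau_0}2\ln r\Big)=P\Big(1+\frac{1-2\ln r}{4r}\Big).$$
This is smallest at $r=e^{3/2}$, which proves the inequality. Part (ii) and the sharpness in (iii) are proved in Appendix F. ∎

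## 6 Deferring planned maintenance

Drent et al. consider one departure from equal spacing: after a failure or a successful PM, the time until the next visit is reset to $\tau$. With the same $\tau$ and unpriced visits, this never improves on the optimal policy.

**Proposition 3.** *For a single asset with spacing $\tau$, every policy that defers at some or all of these moments has long-run cost at least $g(\tau)$.*

*Proof.* Take $Y$ from (4), or $Y\equiv\bar x$ if $\bar x\le0$. Put
$$v(r)=\int_0^r\big(\mu_2(b+Y(u))-g(\tau)\big)\,du .$$
This function is convex and vanishes at $0$ and $\tau$, so $v\le0$ on $[0,\tau]$. Let $r_t$ be the time until the next visit, and consider
$$\text{cost in }[0,t]+(b+Y(r_t))\mathbf 1\{\text{state 1 at }t\}+v(r_t)-g(\tau)t .$$
Apart from deferrals, this process has the same increments as the submartingale $Z$ of Appendix A. A deferral occurs in state 2 and adds $v(\tau)-v(r)\ge0$. So the process is a submartingale, and its two middle terms are bounded. ∎

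Section 6.3 of Drent et al. reports an instance in which deferral lowers the cost rate from 6458.97 to 6402.44. This does not contradict Proposition 3. Purely corrective maintenance costs 5428.57 in that instance, so neither of the two policies compared there is optimal.

## 7 Numerical results

In the gearbox instances of Drent et al., $\mu=0.62$, $q=0.4$, $\lambda\le4$ and $z<0.034$. Condition (5) fails, so equal spacing is optimal among all calendars of the same frequency.

Next, take their lithography costs $(c^{\rm so}_{\rm pm},c^{\rm uso}_{\rm pm},c_{\rm cm})=(26500,28800,75500)$, with $\mu_1=\mu_2=0.31$, $\lambda=4$ and $p=0.78$. Then $z\approx0.781$, and (5) reads $0.569>0.543$. Equal spacing is suboptimal near $\tau_a\approx2.15$.

For a quantified gain, take $\mu_1=\mu_2=p=0.5$, $\lambda=50$ and costs $(1,251,2004)$. Formula (3) gives the first three rows below. The last row is a mixture of the second and third.

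| Calendar | Frequency | Cost rate |
|---|---|---|
| Spacing $\ln(3/2)$ | 2.466 | 192.71 |
| Spacing $\ln(4/3)$ | 3.476 | 153.39 |
| No visits | 0 | 260.62 |
| Spacing $\ln(4/3)$ during 70.95% of the time, otherwise no visits | 2.466 | 184.54 |

The seasonal calendar saves 4.2% with the same number of visits. The examples that approach the bounds of Theorems 3 and 4 use far more extreme parameters.

## 8 Conclusion

In this model, the optimality of equal spacing for an asset can be checked with one explicit condition. When equal spacing fails, better calendars save less than 25% at a given frequency, and at most $\tfrac12e^{-3/2}$ of the total cost when visits are priced. Neither bound can be lowered. We have not determined the sharp constant for priced visits when all assets have the same $p$. Models with more than two operational states also remain open, since our reduction to one dimension does not apply to them.

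## Appendix A: Proof of Proposition 1

Let $\bar x>0$. Read backward in time, (1) alternates the flow $u'=f(u)$ with the map $u\mapsto qu$. Both preserve $[0,\bar x]$. Over a time $L$, they contract distances by a factor of at most $e^{-\mu L}$. Hence solutions started at a terminal time $H$ converge as $H\to\infty$, to a limit that does not depend on the terminal values. This gives existence, uniqueness and the comparison of calendars.

Put $d=b+y$. For any policy, define
$$Z(t)=\text{cost in }[0,t]+d(t)\mathbf 1\{\text{state 1 at }t\}-\mu_2\int_0^td(u)\,du .$$
We check that $Z$ is a submartingale.

- In state 2, the drift is zero apart from any PM costs, which are positive.
- In state 1 between visits, let $\chi\in\{0,1\}$ indicate whether a USO would be used. The drift is
$$d'-\mu_2d+\mu_1(c_{\rm cm}-d)+\lambda\chi(c^{\rm uso}_{\rm pm}-pd)=\lambda p\big[(y-a)^+-\chi(y-a)\big]\ge0 .$$
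- In state 1 at a visit, the expected jump is $qy(t_n)-y(t_n-)=0$ with PM. Without PM it is $y(t_n)-y(t_n-)\ge0$.

Under the stated policy, $Z$ is a martingale. Since $d$ is bounded, optimality and (2) follow.

If $\bar x\le0$, use $y\equiv\bar x$. The expected jumps at a visit become $-p\bar x\ge0$ with PM and $0$ without. The same argument applies, with the policy that ignores all visits. ∎

## Appendix B: Proof of Theorem 1

*Lower bound.* Suppose that $G(\nu')\ge\alpha-\beta\nu'$ for all $\nu'\ge0$. In particular $\alpha\le g(\infty)$. A finite calendar costs $g(\infty)$, so assume that the calendar is infinite. Then $y<\bar x$ everywhere.

Let $\Psi(x)=\int_0^x(\bar x-u)w(u)\,du$. Its integrand is at most $1/\mu$, so $\Psi$ is bounded. Between visits, $W(y)$ and $\Psi(y)$ have derivatives $-1$ and $-(\bar x-y)$. At visit $n$ they jump by $T(x_n)$ and $S(x_n)$, where $S=\bar xT-C$.

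Put $N=n(H)$. Telescoping $W(y)$ over $[0,t_N)$ and $\Psi(y)$ over $[0,H]$ gives
$$\sum_{n<N}T(x_n)\le H+W(q\bar x),\qquad\int_0^H(\bar x-y)\,dt=\sum_{n<N}S(x_n)+O(1).$$
By (3) and the affine bound,
$$\mu_2S(x)=T(x)\big(g(\infty)-g(T(x))\big)\le(g(\infty)-\alpha)T(x)+\beta .$$
Consequently,
$$\mu_2\int_0^H(b+y)\,dt=g(\infty)H-\mu_2\int_0^H(\bar x-y)\,dt\ge\alpha H-\beta N-O(1).$$
Thus $J(\mathcal C)\ge\alpha-\beta\nu$. Taking the supremum over affine minorants gives $J(\mathcal C)\ge\check G(\nu)$.

*Attainment.* The function $G$ is bounded and continuous, so $\check G(0)=G(0)$. If $\check G(\nu)=G(\nu)$, equal spacing is optimal.

Otherwise $\nu$ lies in a maximal interval $(\nu_1,\nu_2)$ on which $\check G<G$. There $\check G$ is affine, and it equals $G$ at the finite endpoints. If $\nu_2$ were infinite, $\check G$ would equal the constant $\mu_2b$ on this interval. This is impossible because $G(\nu_1)>\mu_2b$.

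Write $\nu=\theta\nu_1+(1-\theta)\nu_2$, and cut time into blocks of lengths $1,2,3,\ldots$. In each block, use spacing $1/\nu_1$ during the first fraction $\theta$, and spacing $1/\nu_2$ afterwards. By the comparison in Proposition 1, the integral of $y$ over each season is within $O(1)$ of its value under equal spacing. Only $O(\sqrt H)$ seasons start before time $H$. So the calendar has frequency $\nu$ and cost $\theta G(\nu_1)+(1-\theta)G(\nu_2)=\check G(\nu)$. ∎

## Appendix C: Proof of Theorem 2

Define the continuous, piecewise smooth function
$$\sigma(x)=\frac{C'(x)}{T'(x)}=qx+\frac{px\,f(qx)}{f(qx)-qf(x)} .$$
At $\nu=1/T(x)$, formula (3) gives $G'(\nu)=\mu_2(C-\sigma T)(x)$. The derivative of this expression in $x$ is $-\mu_2\sigma'T$, and $\nu$ decreases in $x$. Hence $G''$ has the sign of $\sigma'$. If $q=0$, then $\sigma(x)=x$, so $G$ is convex and (5) fails. Assume now that $q>0$.

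**Case (i):** $f(u)=\kappa_0-\mu_0u$ on a neighborhood of $[qx,x]$. Then $\sigma(x)=(1+q)x-q\mu_0x^2/\kappa_0$. Since $f(x)>0$, we have $\mu_0x<\kappa_0$, and so $\sigma'(x)>1-q>0$. This case covers every $x$ unless $\lambda>0$ and $0<a<\bar x$. The latter inequalities are equivalent to $0<\mu a<\kappa$.

**Case (ii):** $\lambda>0$ and $0<a<x<\min(a/q,\bar x)$. Put $x_0=a-\kappa/(q\lambda)$ and $E(x)=\kappa+q\lambda(x-a)=q\lambda(x-x_0)$. Then
$$\sigma(x)=qx+\frac{x(\kappa-\mu qx)}{E(x)},\qquad\sigma'(a+)=1+q-2qz-\frac\lambda\mu\,qz(1-qz).$$
If $x_0<0$, then $x/E(x)$ is increasing. Since $E(x)>\kappa>\mu x$, it follows that $\sigma'\ge q-q\mu x/E(x)>0$. If $x_0\ge0$, then
$$\sigma''(x)=\frac{2x_0(\kappa-\mu qx_0)}{q\lambda(x-x_0)^3}\ge0 .$$

The two cases cover all but finitely many $x$. They show that $\sigma'$ takes a negative value if and only if (5) holds. If (5) fails, $G$ is therefore convex, and Theorem 1 applies.

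If (5) holds, $\sigma'$ is negative on exactly one interval, with left endpoint $a$. So $G$ is strictly concave on an open interval $I$ with right endpoint $1/\tau_a$, and convex on each side of $I$. Being differentiable, $G$ has no supporting line at any point of $I\cup\{1/\tau_a\}$. Hence this connected set lies in $\{\check G<G\}$.

Every component of $\{\check G<G\}$ meets $I$. Otherwise $G$ would be convex on that component, and would lie below its chord, which is $\check G$. So there is exactly one component. ∎

## Appendix D: Capped assets

The extremal examples use a limit of the model. Call a nonempty calendar *cyclic* if it repeats a finite pattern. A *capped asset* has parameters $p\in(0,1]$, $s>0$ and $h>0$. For a cyclic calendar, let $\zeta$ be the periodic function that behaves as follows when read backward in time. It rises at rate $p$ until it reaches the cap $s$, and it is multiplied by $q$ at each visit.

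The cost of the capped asset is $h$ times the time average of $\zeta$. Without visits, its cost is $hs$. Under equal spacing the level is $\min(\tau,s)$, so
$$g(\tau)=\begin{cases}h(1+q)\tau/2,&\tau\le s,\\ h\big(s-ps^2/(2\tau)\big),&\tau\ge s,\end{cases}\qquad\text{and}\qquad g(\tau)\ge\Big(1-\frac p2\Big)h\min(\tau,s).\tag{6}$$

**Lemma 1.** *Consider the asset with success probability $p$ and*
$$\mu_1=\mu_2=\varepsilon,\quad\lambda=\frac1\varepsilon,\quad c^{\rm so}_{\rm pm}=1,\quad c^{\rm uso}_{\rm pm}=1+\frac{phs}\varepsilon,\quad c_{\rm cm}=\frac{ph}{\varepsilon^2}.$$
*As $\varepsilon\to0$, its cost under any fixed cyclic calendar tends to that of the capped asset. For equal spacing, the convergence is uniform in $\tau\in(0,\infty]$.*

*Proof.* By (2), the cost is $\varepsilon/p$ plus $h$ times the average of $\varepsilon y/h$. Backward in time, this function moves with speed
$$p-\frac{2\varepsilon^2}{ph}-2\varepsilon u-\frac p\varepsilon(u-s)^+$$
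when its value is $u$. The speed tends to $p$ uniformly on $[0,s]$. For small $\varepsilon$, its zero lies in $(s,s+\varepsilon)$. So the flow converges uniformly to $\min(u+pt,s)$.

The backward maps over one cycle therefore converge uniformly. They are all contractions with factor at most $q$, so their fixed points converge, and hence so do the periodic solutions.

The convergence is uniform in $\tau$ because the functions $g$ are monotone, converge also at $0+$ and $\infty$, and have a continuous limit on $[0,\infty]$. ∎

## Appendix E: Proof of Theorem 3

Let $\tau=T(x)$ and $D=\int_{qx}^x(x-u)w(u)\,du$, so that $g(\tau)=\mu_2(b+x-D/\tau)$. We claim that
$$\int_{q\xi}^{\xi}(x-u)w(u)\,du\le\frac D{1-q^2}\qquad\text{for all }\xi\in(0,\bar x).\tag{7}$$

For $\xi\ge x$, the left side is at most $D$. For $\xi<x$, both sides are linear in the restriction of $w$ to $[0,x]$. This restriction is positive and increasing, so it suffices to check (7) for $w=\mathbf 1_{[r,x]}$ with $0\le r\le x$. If $r\ge qx$, the left side is again at most $D$. If $r<qx$, then $D=p^2x^2/2$, and the left side is at most
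$$p\xi\Big(x-\frac{1+q}2\,\xi\Big)\le\frac{px^2}{2(1+q)}=\frac D{1-q^2}.$$
This proves (7).

Dividing (7) by $T(\xi)$ shows that $\nu\mapsto\mu_2\big(b+x-\nu D/(1-q^2)\big)$ is an affine minorant of $G$. By Theorem 1,
$$g(\tau)-J(\mathcal C)\le\frac{q^2}{1-q^2}\cdot\frac{\mu_2D}\tau.\tag{8}$$
Since $w$ is increasing, $C(x)/T(x)\ge(1+q)x/2$. Therefore
$$\frac D\tau=x-\frac{C(x)}{T(x)}\le\frac p{1+q}\cdot\frac{C(x)}{T(x)},$$
and (8) gives the first inequality. The second follows from (8) and $\mu_2D/\tau\le g(\infty)-g(\tau)$.

For sharpness, take the capped asset with $s=h=1$, and let $\tau=1$. By (6), $G(0)=1$, $G(1)=(1+q)/2$ and $G(1+q)=1/2$. Mixing the frequencies $0$ and $1+q$ to obtain frequency $1$ gives the value
$$\frac q{1+q}+\frac1{2(1+q)}=\frac{1+2q}{2(1+q)} .$$
With this value in place of $J(\mathcal C)$, both inequalities are equalities. By Lemma 1 and Theorem 1, assets of the original model come arbitrarily close. ∎

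## Appendix F: Examples for Theorem 4

By Lemma 1, it suffices to give examples with capped assets and cyclic calendars.

### F.1 Proof of part (ii)

Let asset 1 have $s=h=1$, and let asset 2 have $s=1/\eta$ and $h=\eta$. Put
$$F=\frac{q^2}{2(1+q)},\qquad K=\frac1{2(1+q)}+\xi=\frac p2+F+\xi .$$
Here $\xi>0$ is small, and $\eta>0$ is small given $\xi$.

By (6), equal spacing costs at least $1+\xi$ if $\tau\le1$, and at least $3/2$ if $\tau\ge1/\eta$. In between, it costs
$$1+\frac{F+\xi}\tau+\frac{\eta(1+q)\tau}2\ge1+q\sqrt\eta .$$
Hence $P_{\rm eq}\ge1+q\sqrt\eta$ for small $\eta$.

Now place two visits at distance $1/(1+q)$ in each cycle of length $L=q/\sqrt\eta$. For asset 1, the later visit has level $1$ and the earlier one has level $x=(1+q^2)/(1+q)$. The integral of $1-\zeta$ over a cycle is
$$\frac1p\Big(\int_q^x+\int_{qx}^1\Big)(1-u)\,du=\frac1{1+q}-(1+q^2)F .$$

Asset 2 never reaches its cap, and its later visit has level $L/(1+q)+O(1)$. Its average of $\zeta$ is therefore
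$$\frac L{1+q}-\frac{pL}2+O(1)=\frac{(1+q^2)L}{2(1+q)}+O(1).$$
Including the price $2K/L$, the total cost is
$$1+\Big(q\,\frac{1+q^2}{1+q}+\frac{2\xi}q\Big)\sqrt\eta+O(\eta).$$
Since $q^2<q$, this is below $1+q\sqrt\eta$ when first $\xi$ and then $\eta$ are small enough. ∎

### F.2 Sharpness in part (iii)

**Step 1: the assets.** Let $K=1$ and $s_0=2e^{-3/2}$. Put $\varphi(s)=s-s^2/4$ for $s\le2$, and $\varphi(s)=1$ for $s\ge2$. Direct integration gives
$$\frac1\tau+\int_{s_0}^\infty\min(\tau,s)\frac{2\,ds}{s^3}\ge\frac2{s_0}=e^{3/2},\qquad1+\int_{s_0}^\infty\varphi(s)\frac{2\,ds}{s^3}=e^{3/2}-\frac12 .$$
Indeed, the first expression equals $2/s_0$ for $\tau\ge s_0$, and equals $1/\tau+\tau/s_0^2$ otherwise.

The functions $\min(\tau,s)$ and $\varphi(s)$ are 1-Lipschitz in $s$ and at most $s$. The measure $2s^{-3}ds$ has a finite first moment on $[s_0,\infty)$. Given $\delta\in(0,1)$, truncation and rounding thus give caps $s_1<\dots<s_m$ and weights $h_j>0$ with
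$$\frac1\tau+\sum_jh_j\min(\tau,s_j)\ge e^{3/2}-\delta\ \text{ for all }\tau,\qquad1+\sum_jh_j\varphi(s_j)\le e^{3/2}-\frac12+\delta .$$
We shall choose all $p_j\le\delta$. By (6), this ensures $P_{\rm eq}\ge(1-\delta/2)(e^{3/2}-\delta)$.

**Step 2: two estimates.** For a capped asset and a cyclic calendar, let $R$ be the time average of $s-\zeta$.

(a) Suppose that a cycle has length $L$ and contains $n$ visits. The total rise of $\zeta$ in a cycle is at most $pL$. It equals the total drop, which is $p$ times the sum of the levels. So some level is at most $L/n$, and $\zeta$ oscillates by at most $pL$. Therefore
$$R\ge s-L/n-pL .$$

(b) *Dilute* a cyclic calendar by running $k$ of its cycles and then pausing, so that the active part takes a fraction $\theta\in(0,1]$ of the new cycle. This divides the mean spacing by $\theta$. At $i$ cycles before the pause, $\zeta$ differs from the original periodic solution by at most $sq^i$. During the pause, $s-\zeta\ge0$. Hence the lower limit of the new value of $R$, as $k\to\infty$, is at least $\theta$ times the old value.

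**Step 3: nested clusters.** Put $\ell_j=\min(s_j/2,1)$ and $\ell_{m+1}=1$, and fix $\eta>0$. Let $\mathcal C_1$ have equal spacing $\ell_1$.

Suppose that $\mathcal C_j$ is cyclic with mean spacing $\ell_j$. By (a), choose $p_j\le\delta$ so small that
$$R_j(\mathcal C_j)\ge s_j-\ell_j-\eta .$$
By (b), dilute $\mathcal C_j$ with $\theta_j=\ell_j/\ell_{j+1}$ to obtain $\mathcal C_{j+1}$, taking $k$ so large that
$$R_i(\mathcal C_{j+1})\ge\theta_jR_i(\mathcal C_j)-\eta\qquad\text{for all }i\le j .$$

The final calendar $\mathcal C_{m+1}$ has frequency $1$. Since $\theta_j\cdots\theta_m=\ell_j$, the average of $\zeta$ for asset $j$ under this calendar is at most
$$s_j-\ell_j(s_j-\ell_j)+(m+1)\eta=\varphi(s_j)+(m+1)\eta .$$
For small $\eta$, Step 1 now gives $P_{\rm opt}\le e^{3/2}-\tfrac12+2\delta$. Letting $\delta\to0$ shows that $P_{\rm opt}/P_{\rm eq}$ comes arbitrarily close to $1-\tfrac12e^{-3/2}$. ∎
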